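# Parity Oscillations of the Maximum a Posteriori Estimation Error in Multi-channel Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one more observation channel always lowers the error of maximum a posteriori (MAP) estimation for a binary symmetric Markov chain seen through $L$ identical, independent channels. We prove that it does not. For every transition probability $0<q<1/2$, the error of a system of many weak channels oscillates with the parity of $L$, and asymptotically half of all additions of a channel increase it. A single harmful addition cancels the benefit of order $\sqrt L$ channels. When the total signal is strong, we determine which parity is favored and the error level at which the oscillation stops. The effect also occurs at moderate noise and in small systems. On an open set of parameters, six channels are strictly worse than five, however ties between MAP solutions are broken.

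## 1 Introduction

Hidden Markov models (HMMs) describe a Markov signal that is accessible only through noisy readings. The signal is usually reconstructed by MAP estimation, that is, by the Viterbi algorithm. When the reconstruction is too poor, the obvious remedy is to add a sensor. This cannot harm the optimal symbol-by-symbol estimator, which is free to ignore the new readings. It cannot harm a majority vote either. The MAP estimate, however, maximizes the probability of the whole sequence, and no general principle controls its number of wrong symbols.

Allahverdyan and Galstyan [2] treated the binary symmetric HMM as a zero-temperature Ising chain and found a sequence of first-order transitions in the noise. Halder and Adhikary [1] extended the analysis to $L$ channels. They found that the transition points and the degeneracy of the solution depend on the parity of $L$. From simulations they also concluded that the error decreases as channels are added. We examine whether this conclusion holds in general, or whether parity affects the accuracy too.

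The closest negative result known to us is due to Kuljus and Lember [4]. For a specially constructed model with more than two states and a particular observation sequence, they show that revealing one hidden state can lower the conditional accuracy of the Viterbi path. Non-monotone risk is also known for empirical risk minimizers [5]. Here we consider the standard two-state model with correctly specified parameters. The new channel is a copy of the old ones, and the error is averaged over all observations.

Our main result is an expansion of the error $P_L$ for channels of small field strength $h$. Away from the transition points it gives

$$P_{L+1}-P_L=(-1)^{L+m}\,h\,\kappa(Lh^2)+O(h^2),$$

where $m$ labels the phase. The function $\kappa$ is analytic and is positive for large arguments. The information carried by the new channel enters only at order $h^2$, so the alternating term dominates. It dominates until the error has fallen to an explicit level of order $h$. Oscillating lattice corrections of this size are familiar for binomial confidence intervals [6]. They cancel for a Bayes decision rule, and the essential point is that they do not cancel for MAP estimation.

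Section 2 defines the model and its Ising representation. Section 3 develops a cluster expansion of the error. Section 4 contains the results, and Section 5 concludes. The estimate of lattice sums used in Section 3 is proved in the Appendix.

## 2 MAP Estimation for Binary Symmetric Hidden Markov Processes

### 2.1 Definition

Let $x_k=\pm1$ be a stationary Markov chain that changes sign with probability $q\in(0,\frac12)$. Each of $L$ channels reports $y^i_k=x_k$ with probability $1-\epsilon$ and $y_k^i=-x_k$ otherwise, independently, where $\epsilon\in(0,\frac12)$.

A MAP solution is a sequence $\hat x_1,\dots,\hat x_N$ of maximal posterior probability. As in [1,2], we choose uniformly among the solutions. The error is

$$P_L=\lim_{N\to\infty}\frac1N\,\mathbb E\,\#\{k:\hat x_k\ne x_k\}.$$

### 2.2 Mapping to the Ising model

Put

$$J=\tfrac12\log\frac{1-q}{q},\qquad h=\tfrac12\log\frac{1-\epsilon}{\epsilon},\qquad u_k=h\sum_{i=1}^Ly_k^i,\qquad s=Lh^2 .$$

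The MAP solutions are the ground states of

$$H(\sigma)=-J\sum_k\sigma_k\sigma_{k+1}-\sum_ku_k\sigma_k .$$

We say that $h$ lies in *phase $m$* if $m-1<2J/h<m$. The values $h=2J/m$ are the transition points.

The fields lie in the lattice $\Lambda_L=h(L+2\mathbb Z)$, and

$$\Pr(u_k=u\mid x_k=x)=b_L(u)e^{ux},\qquad b_L(u)=(2\cosh h)^{-L}\binom{L}{(L+u/h)/2}.$$

We set $b_L=0$ off the lattice. The variables $x_ku_k$ are i.i.d. and independent of the hidden chain.

We use the local limit theorem [8, Ch. VII] in the form

$$2^{-L}\binom{L}{(L+j)/2}=\sqrt{\frac2{\pi L}}\,\big[e^{-j^2/2L}+O(1/L)\big],$$

uniformly in $j\equiv L \pmod 2$. It gives, uniformly on $\Lambda_L$,

$$b_L(u)=2h\lambda_L\big[e^{-u^2/2s}+O(1/L)\big],\qquad \lambda_L=\frac{(\cosh h)^{-L}}{\sqrt{2\pi s}} .\tag{1}$$

The limiting model is a single Gaussian channel of noise variance $1/s$. Its field has density $\lambda(s)e^{ux-u^2/2s}$, where $\lambda(s)=e^{-s/2}/\sqrt{2\pi s}$. We denote its MAP error by $P_G(s)$.

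## 3 Solution of the Model

### 3.1 Cluster expansion

For an interval $[a,b]$, fix the boundary spins to their true values, $\sigma_{a-1}=x_{a-1}$ and $\sigma_{b+1}=x_{b+1}$. Let $D_{a,b}$ be the number of errors in $[a,b]$, averaged over the ground states. Put $D_{a,b}=0$ for $b<a$, and define

$$W_{a,b}=D_{a,b}-D_{a+1,b}-D_{a,b-1}+D_{a+1,b-1},\qquad W_n=W_{1,n}.$$

Clearly $|W_n|\le2n$. The next lemma uses the fact that a strong field cuts the chain in two, as do the walls of [3] and the nodes of [7].

**Lemma 1.** *$W_n=0$ unless $x_ku_k\le 2J$ for all $1\le k\le n$. If $Lh>2J$, then*

$$P_L=\sum_{n\ge1}\mathbb EW_n .\tag{2}$$

*The same expansion holds for the Gaussian channel.*

*Proof.* If $x_ku_k>2J$, every ground state has $\sigma_k=x_k$, and the set of ground states factorizes at $k$. Thus $D_{a,b}=D_{a,k-1}+D_{k+1,b}$ whenever $a\le k\le b$, and the four terms of $W_n$ cancel. Consequently $|\mathbb EW_n|\le2np^n$, where $p=\Pr(x_1u_1\le2J)<1$.

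By telescoping, $D_{1,N}=\sum_{1\le a\le b\le N}W_{a,b}$. Hence $\mathbb ED_{1,N}/N$ tends to the series (2). Freeing the boundary spins affects only the sites before the first and after the last $k$ with $x_ku_k>2J$. The expected number of these sites is bounded. ∎

For an interval $I\subset[1,n]$ write $S_I=\sum_{k\in I}u_k$. By a *hyperplane* we mean one of the at most $3n^2$ sets $\{S_I=c\}\subset\mathbb R^n$ with $c\in\{0,\pm2J\}$.

**Lemma 2.** *For fixed $x$, the function $W_n(u)$ depends only on the signs of the numbers $S_I-c$. At a point on exactly one hyperplane, it equals the mean of its values on the two sides.*

*Proof.* It suffices to treat each $D_{a,b}$. Flipping $\sigma$ on an interval $I$ where it is constant changes the energy by $\pm2(S_I-c)$ for some $c\in\{0,\pm2J\}$.

Given another configuration $\sigma'$, split the set where $\sigma'\neq\sigma$ into maximal intervals on which $\sigma$ is constant. Then $H(\sigma')-H(\sigma)$ is at least the sum of the costs of flipping these pieces separately. Indeed, the only miscounted bonds are domain walls between adjacent pieces, which contribute $-4J$ to the sum and $0$ to the true difference.

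So $\sigma$ is a ground state exactly when no interval flip of this kind lowers its energy. This proves the first claim.

If $\sigma$ and $\sigma'$ are both ground states, every piece has zero cost. On exactly one hyperplane there are therefore at most two ground states. If there are two, they differ on $I$, and each is the unique ground state on one side. If there is one, it remains the ground state nearby. ∎

### 3.2 Clusters of one and two sites

Since $(2\cosh J)^{-2}=q(1-q)$, the joint weight of $(x_0,x_1,x_2,u_1)$ is

$$\tfrac12q(1-q)\,b_L(u_1)\,e^{x_1(u_1+Jx_0+Jx_2)} .$$

The one-site ground state selects the value of $x_1$ with the larger weight. Hence

$$\mathbb EW_1=q(1-q)\sum_ub_L(u)\big(e^{-|u|}+e^{-|u-2J|}\big).\tag{3}$$

Let $\Delta_L$ be the decrease of (3) when $L$ is replaced by $L+1$. Pascal's rule reads $b_{L+1}(u)=[b_L(u-h)+b_L(u+h)]/(2\cosh h)$. Summing by parts gives

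$$\Delta_L=\frac{q(1-q)}{\cosh h}\sum_{c\in\{0,2J\}}\ \sum_{|u-c|<h}b_L(u)\sinh\big(h-|u-c|\big)\ \ge0 .\tag{4}$$

**Lemma 3.** *Let $B(w)=b_L(w)+b_L(w-2J)$. Then*

$$\mathbb EW_2=4q(1-q)^2\sum_{w>0}\sum_z B(w)B(z)\,e^{-z}\sinh(w)\,\chi(w,z).\tag{5}$$

*Here $\chi=1$ for $w<\min(z,2J)$ and $\chi=0$ for $w>\min(z,2J)$. In case of equality $\chi=\frac12$, except that $\chi(2J,2J)=\frac13$.*

*Proof.* Let $\bar\sigma_1$ be the mean of $\sigma_1$ over the ground states on $[1,2]$, and let $\operatorname{sgn}0=0$. By reflection symmetry,

$$\mathbb EW_2=\mathbb E\big[x_1\big(\operatorname{sgn}(u_1+Jx_0+Jx_2)-\bar\sigma_1\big)\big].$$

By spin-flip symmetry we may fix $x_2=1$ and multiply by two. Put $w=u_1+J(1+x_0)$ and $z=J(1-x_3)-u_2$. The joint weight is then

$$\tfrac12q(1-q)^2\,b_L(u_1)b_L(u_2)\,e^{x_1w-z}.$$

Summing over $x_1$ produces the factor $2\sinh(w)(\operatorname{sgn}w-\bar\sigma_1)$.

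Up to a constant, the values of $-H$ at $(\sigma_1,\sigma_2)=(++),(+-),(-+),(--)$ are

$$w-z,\qquad w+z-4J,\qquad -w-z,\qquad z-w .$$

Comparing them shows that $\operatorname{sgn}w-\bar\sigma_1$ equals $0$ for $w<0$ and $2\chi$ for $w>0$. The sums over $x_0$ and $x_3$ produce $B(w)B(z)$. ∎

### 3.3 Correction to the Gaussian model

Put $g(v)=e^{v-v^2/2s}$ and $\rho(u)=\prod_{k=1}^ng(x_ku_k)$. Let $[W_n]$ denote the jump of $W_n$ across a hyperplane in the direction of increasing $S_I$. With $\mathbb E_x$ the average over the hidden chain, define

$$A_n(s)=\mathbb E_x\!\int W_n\rho\,du,\qquad \Phi_{I,c}=\mathbb E_x\!\int\delta(S_I-c)\,[W_n]\,\rho\,du,$$

$$K_n^{(i)}(s)=\sum_{|I|\equiv i \ (\mathrm{mod}\ 2)}\big(\Phi_{I,-2J}-\Phi_{I,2J}\big),\qquad i=0,1 .$$

By Lemma 1, $P_G=\sum_n\lambda^nA_n$.

The sum $S_I$ lies in the lattice $\Lambda_{|I|L}$. In phase $m$, the gap of $\Lambda_\ell$ containing $2J$ has midpoint $2J+hd_\ell$, where

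$$d_\ell=m-\frac{2J}h-\frac{1+(-1)^{\ell+m}}2,\qquad d_{\ell+1}-d_\ell=(-1)^{\ell+m}.\tag{6}$$

This midpoint acts as the effective threshold for flipping $I$. For intervals of odd length, it moves by $\pm h$ whenever a channel is added.

Fix $q$ and $s_0>0$. Below, $C$ denotes constants that depend only on these. Let $\gamma(s)=\int_{-\infty}^{2J}g\le e^{2J}$. The product $\lambda\gamma$ is the probability that a normal variable of mean $s$ and variance $s$ is at most $2J$. Moreover, $\lambda_L\to\lambda(s)$ as $h\to0$, uniformly in $s\ge s_0$. We can therefore choose $\Gamma(s)=\gamma(s)+\eta_0$, with a constant $\eta_0>0$, such that

$$\max(\lambda,\lambda_L)\,\Gamma\le p_0<1\qquad\text{for all } s\ge s_0\text{ and all small }h.\tag{7}$$

We write $O_n(t)$ for a quantity bounded by $Cn^C\Gamma^nt$.

By Lemma 1, the integrands above vanish unless $x_ku_k\le2J$ for all $k$. Also $|\partial_sg(v)|\le Ce^v$. Hence $A_n$, $K_n^{(i)}$ and their $s$-derivatives are bounded by $Cn^C\gamma^n$.

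**Proposition 4.** *For small $h$ in any phase $m$, uniformly in $s=Lh^2\ge s_0$ and $n\ge1$,*

$$\mathbb EW_n=\lambda_L^n\Big[A_n(s)+h\,d_0K_n^{(0)}(s)+h\,d_LK_n^{(1)}(s)+O_n(h^2)\Big].\tag{8}$$

The proof is given in the Appendix. The amplitude of the parity effect is

$$\kappa(s)=\sum_{n\ge1}\lambda(s)^nK_n^{(1)}(s).$$

We define $\kappa_0$ in the same way from $K_n^{(0)}$.

**Lemma 5.** *The functions $P_G$, $\kappa_0$ and $\kappa$ are real analytic on $(0,\infty)$. Moreover $K_1^{(1)}=0$, and $K_2^{(1)}(s)\to4q(1-2q)$ as $s\to\infty$. Consequently*

$$\kappa(s)\sim4q(1-2q)\,\frac{e^{-s}}{2\pi s}\qquad(s\to\infty).\tag{9}$$

*Proof.* Each term of the three series is analytic for $\operatorname{Re}s>0$. In a complex neighborhood of any positive $s$ we still have $|\lambda|\int_{-\infty}^{2J}|g|<1$, so the series converge uniformly there.

For $n=1$, the two values of $x_1$ have equal weight at the decision threshold and opposite jumps. Hence $K_1^{(1)}=0$.

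For $n=2$, the symmetries used in Lemma 3 preserve $K_2^{(1)}$. We may therefore read it off from the summand of (5), with $b_L(u)$ replaced by $e^{-u^2/2s}$. The summand jumps on two sets:

- The line $w=z$ corresponds to $|I|=2$ and does not contribute.
- On the half-line $w=2J$, $z>2J$, we have $u_1=0$ if $x_0=1$ and $u_1=2J$ if $x_0=-1$. Only the second case has $c\ne0$, and there $\chi$ drops from $1$ to $0$.

Therefore

$$K_2^{(1)}=4q(1-q)^2\sinh(2J)\,e^{-2J^2/s}\int_{2J}^\infty\big(e^{-z^2/2s}+e^{-(z-2J)^2/2s}\big)e^{-z}\,dz .$$

As $s\to\infty$ this tends to $4q(1-q)^2(1-e^{-4J})=4q(1-2q)$. The terms with $n\ge3$ contribute $O(\lambda^3)$ to $\kappa$. ∎

In particular, $\kappa$ is positive for large $s$ and has finitely many zeros in each compact subset of $(0,\infty)$.

## 4 Results

### 4.1 Many weak channels

In this subsection and the next, $q$ is fixed and $h\to0$ avoids the transition points.

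**Theorem 1.** *Uniformly for $s=Lh^2$ in a compact subset of $(0,\infty)$,*

$$P_L=P_G(s)+h\big[d_0\kappa_0(s)+d_L\kappa(s)\big]+O(h^2).\tag{10}$$

*In particular,*

$$P_{L+1}-P_L=(-1)^{L+m}h\,\kappa(s)+O(h^2).\tag{11}$$

*Proof.* On compact sets $\lambda_L=\lambda(s)(1+O(h^2))$. Insert (8) in (2) and use (7) to sum the remainders. This gives (10). Adding a channel changes $s$ by $h^2$ and changes $d_L$ according to (6), which gives (11). ∎

**Corollary.** *Let $q\in(0,\frac12)$.*

*(a) For any $0\le a<b$, the fraction of integers $L\in[a/h^2,b/h^2]$ with $P_{L+1}>P_L$ tends to $\frac12$.*

*(b) Let $s$ range over a compact set free of zeros of $\kappa$, and let $L$ have the parity for which $(-1)^{L+m}\kappa(s)>0$. There is $c>0$ such that, for small $h$,*

$$P_{L+k}>P_L\qquad\text{for every odd }k\le c\sqrt L .$$

*Proof.* (a) Remove from $[a,b]$ a neighborhood of $0$ and of the remaining zeros of $\kappa$, of arbitrarily small total length. On the rest, the sign of (11) alternates once $h$ is small.

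(b) For odd $k=O(1/h)$, equation (10) gives

$$P_{L+k}-P_L=h\big[\,|\kappa(s)|+kh\,P_G'(s)\big]+O(h^2).$$

Since $kh=k\sqrt{s/L}$, the bracket is bounded below by a positive constant when $c$ is small. ∎

The last formula also shows that the order $\sqrt L$ is sharp wherever $P_G'(s)<0$.

### 4.2 The end of the oscillation

For large $s$ we can identify the harmful additions. Let $\{\cdot\}$ denote the fractional part, and put

$$P_*=\frac{4q(1-q)^2}{1-2q}\;h\,\Big\{\frac Jh\Big\}.$$

**Theorem 2.** *Fix $q$ and $\eta\in(0,1)$. There are $h_1>0$ and $s_1$ such that the following hold for every $h<h_1$ in any phase $m$, and for all $L\ge s_1/h^2$.*

*(a) $P_{L+2}<P_L$.*

*(b) If $L\not\equiv m \pmod 2$, then $P_{L+1}<P_L$.*

*(c) If $L\equiv m\pmod 2$, then $P_{L+1}>P_L$ whenever $P_L\ge(1+\eta)P_*$, and $P_{L+1}<P_L$ whenever $P_L\le(1-\eta)P_*$.*

*Proof.* Here $o(1)$ refers to the joint limit $h\to0$, $s\to\infty$, in which $\lambda_L\to0$. Uniformly for $s\ge1$ we have $\lambda_{L+1}/\lambda_L=1-O(h^2)$. Use the exact formula (4) for $n=1$, and use (8) with the derivative bounds for $n\ge2$. This gives

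$$P_{L+1}-P_L=-\Delta_L+(-1)^{L+m}h\sum_{n\ge2}\lambda_L^nK_n^{(1)}(s)+O(h^2\lambda_L^2).$$

By Lemma 5,

$$P_{L+1}-P_L=-\Delta_L+(-1)^{L+m}\,4q(1-2q)\,h\lambda_L^2\,(1+o(1)).\tag{12}$$

Since $\Delta_L\ge0$, this proves (b).

Since $d_{L+2}=d_L$, the same argument gives

$$P_{L+2}-P_L=-\Delta_L-\Delta_{L+1}+O(h^2\lambda_L^2).$$

One of $L$ and $L+1$ is even. For that one, the term $c=0$ in (4) is eventually at least $q(1-q)h^2\lambda_L$. This proves (a).

Now let $L\equiv m$. The lattice points that contribute to (4) are $u=mh$ and, if $m$ is even, $u=0$. The corresponding values of $h-|u-c|$ add up to

$$h\,\big(2J/h-m+1+\mathbf 1_{m\text{ even}}\big)=2h\{J/h\}.$$

By (1), therefore,

$$\Delta_L=4q(1-q)\,h^2\{J/h\}\,\lambda_L\,(1+o(1)).$$

Also, (1)–(3) give $P_L=4q(1-q)\lambda_L(1+o(1))$. The ratio of the second term of (12) to $\Delta_L$ is thus $(1+o(1))P_L/P_*$, which proves (c). ∎

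We have $P_*=O(h)$ and $\log P_L=-\frac s2(1+o(1))$. So for small $h$, the error goes up and down at every step in the range

$$s_1h^{-2}\le L\le(2-\eta)\,h^{-2}\log(1/h).$$

In this range the favored parity of $L$ is that of $m$. It reverses at each first-order transition.

### 4.3 Channels with fixed noise

We now fix the noise and let $L$ grow. For an integer $j\ge1$, let $\epsilon_j$ be the noise level at which $h=J/j$. Put $t=\epsilon_j/(1-\epsilon_j)$ and

$$\Psi_j=4\epsilon_j(1-\epsilon_j)\Big[\sum_{i=1}^{j-1}(1-t^{2i})+\frac{11-4\epsilon_j}{12}(1-t^{2j})\Big]-\sum_{i=1}^j(1-t^{2i-1}).$$

**Theorem 3.** *(a) If $J/h$ is not an integer, then $P_{L+1}<P_L$ for all sufficiently large $L$.*

*(b) If $\Psi_j>0$, then for every sufficiently large odd $L$ there is $\eta_L>0$ such that $P_{L+1}>P_L$ for $\epsilon_j<\epsilon<\epsilon_j+\eta_L$.*

*Proof.* Let $\beta_L=\max_ub_L(u)$. As $L\to\infty$ we have $\beta_L\to0$, and $b_L(u)/\beta_L\to1$ at each fixed lattice point. By Lemma 1, $\sum_{n\ge k}|\mathbb EW_n|=O(\beta_L^k)$ for fixed $k$.

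(a) For either parity of $L$, the sum (4) contains at least one term. So $\Delta_L$ is of order $\beta_L$, and it dominates the terms with $n\geq 2$.

(b) Fix an odd $L$ and let $h\uparrow J/j$ within phase $2j+1$. By Lemma 2, $W_n$ as a function of the integers $u_k/h$ does not change in this phase. Hence (2) converges term by term, and $\Delta_L\to0$.

In (5), the lattice $2J+\Lambda_L$ now lies infinitesimally above $\Lambda_L$, so each level carries two points. The same holds for $L+1$. We evaluate the double sum for large $L$, in units of $\beta_L^2$ or $\beta_{L+1}^2$, using $t=e^{-2h}$.

For a level $0<w<2jh$, the values of $\chi$ add up to $2$ when $z$ is at the same level, and to $4$ at each higher level. Such a level contributes

$$e^{-w}\sinh(w)\Big(2+\frac{4t}{1-t}\Big)=(1-e^{-2w})\coth h .$$

For $L$ channels the levels are $h,3h,\dots,(2j-1)h$. For $L+1$ channels they are $2h,\dots,(2j-2)h$, together with the top level $2jh$.

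At the top level, the values of $\chi$ add up to $\frac12+1+\frac13$ for $z$ at the same level, and to $3$ at each higher level. It contributes

$$\frac{1-t^{2j}}2\Big(\frac{11}6+\frac{3t}{1-t}\Big)=(1-t^{2j})\,\frac{11-4\epsilon_j}{12}\,\coth h .$$

Finally, $\beta_{L+1}^2/\beta_L^2=\cosh^{-2}h=4\epsilon_j(1-\epsilon_j)$. Thus, as $L\to\infty$ through odd values,

$$\lim_{h\uparrow J/j}(P_{L+1}-P_L)=4q(1-q)^2\coth(J/j)\,\beta_L^2\,(\Psi_j+o(1)).\qquad∎$$

For $j=1$ we have $\epsilon_1=q$ and $\Psi_1=\frac13(1-t)(11q-4q^2-3)$. This is positive for $q>(11-\sqrt{73})/8\approx0.307$.

For the value $q=0.24$ used in [1], we have $\epsilon_2\approx0.3598$ and $\Psi_2\approx1.2913-1.2606>0$. The error is therefore not monotone in $L$ at this value of $q$, already for noise levels near $0.36$.

**Remark.** The Viterbi algorithm with all ties resolved toward $+1$ returns the pointwise largest ground state. By symmetry, its error is the average of the errors of the largest and smallest ground states. The proofs above apply to this average, with $\chi(2J,2J)=\frac12$, which only increases $\Psi_j$. Theorems 1–3 therefore hold for this rule too.

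### 4.4 Five versus six channels

The last result needs neither a large $L$ nor a convention about ties.

**Theorem 4.** *Let $h\to0$ with $2<2J/h<3$. Then, uniformly over all rules for choosing a MAP solution from the observations,*

$$P_5=\frac12-\frac{1375}{1792}\,h+o(h),\qquad P_6=\frac12-\frac{45}{59}\,h+o(h).$$

*In particular $P_6-P_5=\frac{485}{105728}h+o(h)$, which is positive for small $h$. If the limit defining $P_L$ does not exist for some rule, the expansions hold for both the upper and the lower limit.*

*Proof.* Write $u_k=hn_k$. The posterior mean of $x_k$ is $\tanh(u_k+a_k+a_k')$, where $a_k$ and $a_k'$ are the cavity fields from the two neighbors. Each has the form $\operatorname{artanh}(\tanh J\tanh\xi)$ with $|\xi|\le Lh+J$, so each is $O(h^2)$. The error per site is thus

$$\frac12-\frac h{2N}\,\mathbb E\sum_kn_k\hat x_k+O(h^2).\tag{13}$$

Let $\nu(\sigma)$ count domain walls, and put

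$$M_N(r)=\max_\sigma\Big[\sum_kn_k\sigma_k-r\,\nu(\sigma)\Big].$$

The MAP solutions are the maximizers at $r=2J/h$.

If two maximizers differ, flipping any one maximal interval $I$ of disagreement costs nothing. Such a flip changes $\nu$ by at most two, and changes the first term by $-2\sum_In_k\sigma_k$. So $\nu$ can change only if $r$ is an integer, and for even $L$ only if $r$ is an even integer.

It follows that $M_N$ is affine on $[2,3]$ for $L=5$, and on $[2,4]$ for $L=6$. Its intercept is $\sum_kn_k\hat x_k$. For every MAP solution, therefore,

$$\sum_kn_k\hat x_k=\begin{cases}3M_N(2)-2M_N(3),&L=5,\\ 2M_N(2)-M_N(4),&L=6.\end{cases}\tag{14}$$

Cutting the chain at a bond changes the maximum by at most $r$. Hence $\mu(r)=\lim\mathbb EM_N(r)/N$ exists and is within $r/N$ of $\mathbb EM_N(r)/N$, uniformly in $q$ and $\epsilon$. So $\mu$ is continuous at $q=\epsilon=\frac12$. It suffices to compute it there, where the $n_k$ are i.i.d. sums of $L$ fair signs.

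Let $V_k(\pm)$ be the maximum over the first $k$ spins with $\sigma_k=\pm1$. Let $\zeta_k$ be the projection of $\frac12[r+V_k(+)-V_k(-)]$ onto $[0,r]$, with $\zeta_0=r/2$. The Viterbi recursion shows that $\zeta_k$ is the projection of $\zeta_{k-1}+n_k$ onto $[0,r]$, and that

$$M_k-M_{k-1}=\operatorname{dist}(\zeta_{k-1}+n_k,[0,r])+|\zeta_k-\tfrac r2|-|\zeta_{k-1}-\tfrac r2| .$$

Thus $\mu(r)$ is the stationary mean overshoot of the reflected walk $\zeta$.

For $L=5$, the steps $\pm1,\pm3,\pm5$ have probabilities $\frac{10}{32},\frac5{32},\frac1{32}$ each. For $L=6$, the steps $0,\pm2,\pm4,\pm6$ have probabilities $\frac{20}{64},\frac{15}{64},\frac6{64},\frac1{64}$ each. By reflection symmetry, each case below reduces to two classes of states: the endpoints and the interior.

| $L$ | $r$ | recurrent interior states | their total probability | mean overshoot from an endpoint | mean overshoot from the interior | $\mu(r)$ |
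|---|---|---|---|---|---|---|
| 5 | 2 | 1 | 5/21 | 38/32 | 28/32 | 187/168 |
| 5 | 3 | 1, 2 | 5/16 | 32/32 | 22/32 | 231/256 |
| 6 | 2 | none | 0 | 76/64 | – | 19/16 |
| 6 | 4 | 2 | 15/59 | 62/64 | 32/64 | 401/472 |

The two combinations in (14) are

$$3\cdot\frac{187}{168}-2\cdot\frac{231}{256}=\frac{1375}{896},\qquad 2\cdot\frac{19}{16}-\frac{401}{472}=\frac{90}{59}.$$

Substituting them in (13) completes the proof. ∎

## 5 Conclusion

The parity of the number of channels affects the accuracy of MAP estimation as well as its degeneracy. The total field on an interval of odd length lies on a lattice that shifts whenever a channel is added. This moves the effective threshold for flipping the interval by $h$. A Bayes rule is insensitive to such a shift at first order, but the MAP estimate is not, and the shift outweighs the $O(h^2)$ gain in information. In the regime of Theorem 2, adding channels in pairs always helps.

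We have proved that $\kappa$ is positive for large $s$ and that its zeros are isolated. We expect $\kappa(s)>0$ for all $s$, so that $L\equiv m \pmod 2$ is the favored parity throughout Theorem 1, but we have not proved this. It also remains open whether $P_L$ is monotone in $L$ for every $q$ once the noise is sufficiently low.

## 6 Appendix

### 6.1 Proof of Proposition 4

Fix $n$ and $x$, and write $F(u)=W_n(u)$. Let $\Phi_{I,c}$ denote the hyperplane integrals before the average over $x$. We may assume $nh\le c_0$, where $c_0=\frac18\min(J,1)$. Otherwise (8) is trivial, since every term in the bracket is $O_n(1)$ and $1\le n^2h^2/c_0^2$.

**Majorants.** For $s\ge s_0$, the functions $|g|$, $|g'|$ and $|g''|$ are at most $Ce^v$. Let $\bar g(v)=\max_{|v'-v|\le h}g(v')$. For small $h$,

$$2h\sum_{v\in\Lambda_L,\ v\le2J+h}\bar g(v)\le\gamma+O(h)\le\Gamma .$$

Each sum below carries a factor $2h$ per coordinate and is restricted by the support condition of Lemma 1. In each of them, a bounded number of factors are majorized by $Ce^v$ on $v\le2J+1$, and the others by $\bar g$. Such a sum is $O_n(1)$. Restricting one coordinate to $O(n)$ values makes it $O_n(h)$, and restricting two makes it $O_n(h^2)$.

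**Step 1: Gaussian weights.** Apply (1) to one factor at a time. Since $1/L\le h^2/s_0$,

$$\mathbb E[W_n\mid x]=\lambda_L^n\big[\Sigma+O_n(h^2)\big],\qquad \Sigma=(2h)^n\sum_{z\in\Lambda_L^n}F(z)\rho(z).$$

Let $\omega$ be uniform on $[-h,h]^n$. Then

$$\int F\rho-\Sigma=(2h)^n\sum_zF(z)\,\mathbb E_\omega[\rho(z+\omega)-\rho(z)]+(2h)^n\sum_z\mathbb E_\omega\big[(F(z+\omega)-F(z))\rho(z+\omega)\big].\tag{15}$$

The first sum is $O_n(h^2)$ by Taylor's formula, because $\mathbb E\omega=0$.

**Step 2: points near two hyperplanes.** Call $z$ *crowded* if $|S_I(z)-c|\le3nh$ for two different hyperplanes. Since $6nh<2J$, their intervals differ.

Choose a site $k$ belonging to exactly one of the two intervals, and a site $k'$ in the other. Sum over $z_k$ first and over $z_{k'}$ next. Each is restricted to $O(n)$ values, so crowded points contribute $O_n(h^2)$.

**Step 3: points near one hyperplane.** For each hyperplane $\Pi=\{S_I=c\}$, choose a site $k\in I$. Let $z^\Pi$ be the point of $\Pi$ obtained from $z$ by changing $z_k$. Let $j_\Pi(z)$ be the jump of $F$ at $z^\Pi$, with $j_\Pi(z)=0$ if $z^\Pi$ lies on a second hyperplane. Let $\theta$ be the unit step function with $\theta(0)=\frac12$.

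Suppose that $z$ is not crowded and that $\Pi$ meets the cube $z+[-h,h]^n$. Then no other hyperplane meets the convex hull of this cube and $z^\Pi$. By Lemma 2, for every $z$ that is not crowded,

$$F(z+\omega)-F(z)=\sum_\Pi j_\Pi(z)\big[\theta(S_I(z+\omega)-c)-\theta(S_I(z)-c)\big].$$

The bracket vanishes unless $|S_I(z)-c|\le nh$, which restricts $z_k$ to $O(n)$ values. Replacing $\rho(z+\omega)$ by $\rho(z^\Pi)$ therefore costs $O_n(h^2)$ in total. Restoring the crowded points costs the same. So (15) equals

$$\sum_\Pi(2h)^n\sum_zj_\Pi(z)\rho(z^\Pi)\,\mathbb E_\omega\big[\theta(S_I(z+\omega)-c)-\theta(S_I(z)-c)\big]+O_n(h^2).\tag{16}$$

**Step 4: the sum across a hyperplane.** The factor $j_\Pi(z)\rho(z^\Pi)$ does not depend on $z_k$. As $z_k$ varies, $a=S_I(z)$ runs through $\Lambda_{|I|L}$.

Let $\operatorname{mid}(y)$ be the midpoint of the gap of this lattice that contains $y$, with $\operatorname{mid}(y)=y$ on the lattice. Then

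$$2h\sum_a\big[\theta(a-y)-\theta(a-c)\big]=\operatorname{mid}(c)-\operatorname{mid}(y).$$

Take $y=c-S_I(\omega)$. It has mean $c$ and is uniform modulo $2h$, so $\mathbb E_\omega\operatorname{mid}(y)=c$. The sum over $z_k$ in (16) thus gives exactly $\operatorname{mid}(c)-c$. This equals $0$ for $c=0$, and $\pm hd_{|I|L}$ for $c=\pm2J$.

**Step 5: the sum along a hyperplane.** What remains is

$$(2h)^{n-1}\sum_{(z_i)_{i\ne k}}j_\Pi(z)\rho(z^\Pi),$$

which is a Riemann sum for $\Phi_{I,c}$. The variation of $\rho$ over the cells contributes $O_n(h)$.

The jump is constant on a cell unless another hyperplane $\{S_{I'}=c'\}$, with $I'\ne I$, meets the part of $\Pi$ above that cell. On $\Pi$, the function $S_{I'}$ is affine in $(u_i)_{i\ne k}$, with coefficients in $\{0,\pm1\}$ that are not all zero. So each such hyperplane restricts one coordinate to $O(n)$ values, and these cells also contribute $O_n(h)$.

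The Riemann sum is therefore $\Phi_{I,c}+O_n(h)$. Combining Steps 3–5,

$$\Sigma=\int F\rho+h\sum_Id_{|I|L}\big(\Phi_{I,-2J}-\Phi_{I,2J}\big)+O_n(h^2).$$

Here $d_{|I|L}$ equals $d_0$ for even $|I|$ and $d_L$ for odd $|I|$. Averaging over $x$ gives (8). ∎
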